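# Constant and oscillating optimal controls for an elliptic problem with a bilinear state equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the tracking problem for $-\Delta u+qu=f$ with bounds $0<a\le q\le b$, regularization parameter $\alpha$ and constant data $f>0$, $u_d$, $q_d$. We ask whether its global solutions on large domains are nearly constant away from the boundary. A constant control has the least cost per unit volume unless $a+b<u_d/\sqrt\alpha<q_d$. Outside the closure of this range, every global solution approaches the best constant exponentially fast, provided that this constant is unique and nondegenerate. The threshold $a+b$ is sharp: for every $q_d>a+b$ there are data for which every global solution oscillates in every large cube. If the best constant lies strictly between the bounds, we characterize its optimality exactly. In a limiting parameter regime we prove that the oscillations are locally parallel stripes at most points.

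## 1. Introduction

This paper concerns the shape of the global solutions of the problem

$$
\begin{aligned}
&\text{Minimize } J(q,u)=\frac12\int_\Omega (u-u_d)^2\,dx+\frac\alpha2\int_\Omega (q-q_d)^2\,dx\quad\text{subject to}\\
&-\Delta u+qu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad 0<a\le q\le b\ \text{ a.e. in }\Omega,
\end{aligned}\tag{P}
$$

whose finite element discretization was analyzed by Kröner and Vexler [12]. We take $f>0$, $u_d$ and $q_d$ to be constant. Then only the boundary distinguishes one point of $\Omega$ from another. On a large domain, or equivalently for small diffusion, one therefore expects the optimal control to be close in the interior to a solution $q_*$ of the scalar problem

$$
\min_{a\le q\le b}\ \frac12\Big(\frac fq-u_d\Big)^2+\frac\alpha2(q-q_d)^2. \tag{P$_0$}
$$

For a convex problem, averaging over translations would show that oscillations bring no gain. Problem (P) is not convex, and our purpose is to find out when the expectation is correct.

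The error analysis of bilinear problems works near a local solution satisfying a second-order condition, see [10, 12, 16]. It gives no information on the shape of that solution. Nonlinear tracking problems can have several global solutions [8, 17]. Global optimality can be certified when the adjoint state is small [1], and lower bounds can be computed from convex relaxations [18].

Our question is a spatial version of the turnpike problem [19]. Exponential decay of perturbations in space is known for linear-quadratic problems [11], and near solutions of nonlinear programs satisfying uniform second-order conditions [21]. In the opposite direction, a frequency test detects when periodic controls beat steady ones [4], and Brock and Xepapadeas [6] found a related linear instability in spatial control problems. Periodic minimizers of one-dimensional second-order variational problems are constructed in [13]. The closest result on bilinear control that we know is the fragmentation of optimal resource distributions in a logistic model with small diffusion [14]. We are not aware of corresponding results for (P).

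Let $m_0$ be the value of (P$_0$), and let $m\le m_0$ be the infimum of the mean cost over periodic controls. The number $m$ is also the limiting cost per unit volume of global solutions of (P) in large cubes. We prove the following.

- We have $m=m_0$ unless $a+b<u_d/\sqrt\alpha<q_d$ (Theorem 4.1).
- If $a+b\le u_d/\sqrt\alpha\le q_d$ fails and (P$_0$) has quadratic growth on $[a,b]$, then every global solution satisfies $|\bar q(x)-q_*|\le Ce^{-\gamma\operatorname{dist}(x,\partial\Omega)}$. The constants do not depend on $\Omega$, and no smallness of the data is needed (Theorem 4.2).
- If $a<q_*<b$, then $m<m_0$ holds if and only if
$$q_*+\frac{f}{\sqrt\alpha\,q_*}<\frac{u_d}{\sqrt\alpha}<q_d .$$
In that case every global solution oscillates in every large cube. As a consequence, $m=m_0$ holds for all $f,u_d,\alpha$ if and only if $q_d\le a+b$ (Section 4.2).
- Let $q_d>\frac23(a+2b)$, let $u_d/\sqrt\alpha$ be slightly below $q_d$, and let $f/\sqrt\alpha$ be near an explicit value. Then, at most points of a sufficiently large cube, every global solution is locally close to an explicit planar wave (Theorem 4.9). For certain other data, two-dimensional patterns beat all one-dimensional ones (Proposition 4.10).

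The lower bound rests on a Lagrange multiplier that is a monotone function of the state. It plays the role of a storage function in dissipativity theory, cf. [3]. The stripes come from a completion of the square at $u_d=\sqrt\alpha\,q_d$, in the manner of Bogomol'nyi [5], combined with Modica's gradient bound [15].

Section 2 fixes the setting, and Section 3 contains the auxiliary estimates. The main results are proved in Section 4 and illustrated in Section 5. Two proofs are deferred to the Appendix.

## 2. Optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be any bounded open set, and let $0<a<b$. We write $Q_{ad}$ and $\mathcal Q$ for the sets of measurable functions with values in $[a,b]$ on $\Omega$ and on $\mathbb R^d$, respectively. The norm of $L^2(\mathbb R^d)$ is $\|\cdot\|$. A function is called periodic if it is invariant under some lattice of full rank, and $\langle\cdot\rangle$ denotes its mean. Constants $C$ never depend on $\Omega$ or on the control.

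**Assumption 2.1.** Unless stated otherwise, $f>0$, $u_d$ and $q_d$ are real constants, and $\alpha=1$.

The choice $\alpha=1$ is no restriction. Dividing $u$, $u_d$ and $f$ by $\sqrt\alpha$ preserves the state equation and turns $J/\alpha$ into the functional with $\alpha=1$.

For $q\in Q_{ad}$ let $S(q)\in H_0^1(\Omega)$ be the state, so that $0\le S(q)\le f/a$. We set

$$
\ell(u,q)=\tfrac12(u-u_d)^2+\tfrac12(q-q_d)^2,\qquad j(q)=\int_\Omega\ell(S(q),q)\,dx .
$$

The next facts are standard, see [12, Section 2]. They need no regularity of $\partial\Omega$.

**Proposition 2.2.** *The functional $j$ has a global minimizer in $Q_{ad}$. Every such global solution $\bar q$, with state $\bar u$, satisfies*

$$
\bar q=P_{[a,b]}(q_d+\bar u\bar z),\qquad -\Delta\bar z+\bar q\bar z=\bar u-u_d,\quad \bar z\in H^1_0(\Omega), \tag{2.1}
$$

*where $P_{[a,b]}$ is the projection onto $[a,b]$.*

Let $q_*$ be a minimizer of $\varphi(q)=\ell(f/q,q)$ on $[a,b]$, and put

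$$
m_0=\varphi(q_*),\qquad u_*=f/q_*,\qquad z_*=(u_*-u_d)/q_* .
$$

Then $\varphi'(q_*)=q_*-q_d-u_*z_*$, and hence $q_*=P_{[a,b]}(q_d+u_*z_*)$. With $p=q-q_*$ and $e=u-u_*$, expansion gives

$$
\ell(u,q)-m_0=z_*(qu-f)+\varphi'(q_*)p+\tfrac12p^2+\tfrac12e^2-z_*ep . \tag{2.2}
$$

Here $\varphi'(q_*)p\ge0$ for $q\in[a,b]$. A second identity, with $\delta=q_d-u_d$, is

$$
\ell(u,q)=\tfrac12(u+q-q_d)^2+\delta u-(qu-f)+\tfrac12u_d^2-f . \tag{2.3}
$$

The following condition is used only where we say so.

**Assumption 2.3 (Quadratic growth).** There is $c_0>0$ such that $\varphi(q)\ge m_0+c_0(q-q_*)^2$ on $[a,b]$.

**Remark 2.4.** This means that $q_*$ is unique and that $\varphi'(q_*)\ne0$ or $\varphi''(q_*)>0$. It always holds if $q_d\le\frac32a$, because the second derivative of $u\mapsto\ell(u,f/u)$ is $1+q(3q-2q_d)/u^2$ with $q=f/u$.

For $q\in\mathcal Q$, the constants $f/b$ and $f/a$ are a subsolution and a supersolution of $-\Delta u+qu=f$ in $\mathbb R^d$. Thus there is a solution $U(q)$ with

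$$f/b\le U(q)\le f/a .$$

It is the only bounded solution, by Lemma 3.1 below. Interior estimates give $|\nabla U(q)|\le C$.

**Definition 2.5 (Bulk value).** We set

$$m=\inf\{\langle\ell(U(q),q)\rangle:\ q\in\mathcal Q\text{ periodic}\},$$

and write $m^{(d)}$ when the dimension matters.

Clearly $m^{(3)}\le m^{(2)}\le m^{(1)}\le m_0$.

## 3. Auxiliary estimates

### 3.1. Locality

Let $G>0$ be the fundamental solution of $-\Delta+a$ in $\mathbb R^d$, and let $\sigma=\frac12\sqrt{a/d}$. Then $Ge^{\sigma|\cdot|}\in L^1\cap L^2$. In this subsection the constants depend only on $a$, $b$, $d$ and a bound for the data.

**Lemma 3.1.** *Let $q\in\mathcal Q$, let $r$ be bounded, and let $v$ be a weak solution of $-\Delta v+qv=r$.*

*(i) If the equation holds in $B=B_\rho(x)$ and $v\in H^1(B)\cap L^\infty(B)$, then*
$$|v(x)|\le \big(G*(|r|1_B)\big)(x)+C\|v\|_{L^\infty(B)}e^{-\sigma\rho}.$$

*(ii) If it holds in $\Omega$ with $v\in H_0^1(\Omega)$, or in $\mathbb R^d$ with $v$ bounded, then $|v|\le G*|r|$, where $r$ is extended by zero.*

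PROOF. The function

$$
G*(|r|1_B)+2\|v\|_{L^\infty(B)}\,e^{-2\sigma\rho}\sum_{i=1}^d\cosh\big(\sqrt a\,(y_i-x_i)\big)
$$

of $y$ is a supersolution for the right-hand side $|r|$, since $q\ge a$. It dominates $|v|$ on $\partial B$, so the maximum principle gives (i). For (ii), compare with $G*|r|$ in $\Omega$, or let $\rho\to\infty$ in (i). ∎

Subtracting two state equations, we obtain

$$
|U(q)-U(q')|\le C\,G*|q-q'|,\qquad |S(q)-S(q')|\le C\,G*|q-q'| . \tag{3.1}
$$

Moreover, let $u$ and $u'$ be states, on $\Omega$ or on $\mathbb R^d$, whose controls agree in an open set $O$ on which both are defined. Then

$$
|u(x)-u'(x)|\le Ce^{-\sigma\operatorname{dist}(x,\partial O)},\qquad x\in O. \tag{3.2}
$$

The next result says that the cost of a global solution is uniformly distributed. See [2] for a result of this type for a nonlocal isoperimetric problem.

**Proposition 3.2.** *For every global solution and every cube $K\subset\Omega$ of side $R$,*

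$$
\Big|\frac1{|K|}\int_K\ell(\bar u,\bar q)\,dx-m\Big|\le\frac CR . \tag{3.3}
$$

*If the data are bounded functions which differ on $K$ by at most $\tau$ from the constants defining $m$, the estimate holds with $C(\tau+1/R)$ on the right.*

PROOF. We use the bounds

$$
\int_Ke^{-\sigma\operatorname{dist}(x,\partial K)}dx\le CR^{d-1},\qquad
\int_{\mathbb R^d\setminus K}G*1_K=\int G(y)\,|(K+y)\setminus K|\,dy\le CR^{d-1}.
$$

Let $q$ be the periodic extension of $\bar q|_K$. By (3.2),

$$m|K|\le\int_K\ell(U(q),q)\le\int_K\ell(\bar u,\bar q)+CR^{d-1}.$$

Conversely, let $q\in\mathcal Q$ be any periodic control. After a translation we may assume $\int_K\ell(U(q),q)\le|K|\langle\ell(U(q),q)\rangle$. Let $q'=q$ in $K$ and $q'=\bar q$ in $\Omega\setminus K$. Using (3.2) inside $K$ and (3.1) outside, we find

$$
0\le j(q')-j(\bar q)\le|K|\langle\ell(U(q),q)\rangle-\int_K\ell(\bar u,\bar q)+CR^{d-1}.
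$$

Taking the infimum over $q$ proves (3.3).

For variable data, Lemma 3.1(i) adds $\tau/a$ to the comparisons of states in $K$, and the integrand changes there by at most $C\tau$. The estimate outside $K$ is unchanged. ∎

### 3.2. A monotone multiplier

The decisive range of parameters is

$$
a+b<u_d<q_d . \tag{W}
$$

For points $X=(u,q)$ of the rectangle $\mathcal B=[f/b,f/a]\times[a,b]$, put $g(X)=qu-f$. Thus $\ell\ge m_0$ on the arc $\mathcal B\cap\{g=0\}$.

**Lemma 3.3.** *Suppose that (W) fails. Let $X_i=(u_i,q_i)\in\mathcal B$ and $\theta\in[0,1]$ satisfy*

$$
u_1\le u_2,\qquad g(X_1)\ge0\ge g(X_2),\qquad\theta g(X_1)+(1-\theta)g(X_2)=0 . \tag{3.4}
$$

*Then $\theta\ell(X_1)+(1-\theta)\ell(X_2)\ge m_0$.*

PROOF. Choose $(X_1,X_2,\theta)$ minimizing the left-hand side over the compact set (3.4). Suppose that the minimum $m'$ is less than $m_0$.

Some point of positive weight must lie off the arc. Hence $0<\theta<1$ and $g(X_1)>0>g(X_2)$. If $u_1=u_2$, then $\theta X_1+(1-\theta)X_2$ lies on the arc, and convexity of $\ell$ gives $m'\ge m_0$. Therefore

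$$
f/b<u_1<u_2<f/a,\qquad q_1>q_2 .
$$

Choose $\zeta\in\mathbb R$ such that $\Lambda=\ell+\zeta g$ takes the same value at $X_1$ and $X_2$. This value is $m'$. If one of the two points is moved slightly within $\mathcal B$, then (3.4) can be restored by adjusting $\theta\in(0,1)$. Consequently both points are local minimizers of $\Lambda$ on $\mathcal B$.

In particular $\partial_u\Lambda(X_i)=0$, that is, $u_i=u_d-\zeta q_i$. This implies $\zeta>0$. The polynomial

$$
h(q)=\Lambda(u_d-\zeta q,q)=\tfrac12(1-\zeta^2)q^2+(\zeta u_d-q_d)q+\text{const}
$$

has local minima on $[a,b]$ at $q_1$ and $q_2$, both with value $m'$. It is not constant, since the segment from $X_1$ to $X_2$ meets the arc, where $\Lambda\ge m_0$. Hence $h$ is strictly concave, and

$$\zeta>1,\qquad q_1=b,\qquad q_2=a .$$

Now $g(X_1)>g(X_2)$ reads $b(u_d-\zeta b)>a(u_d-\zeta a)$, so

$$u_d>\zeta(a+b)>a+b.$$

Finally, $h(a)=h(b)$ gives $q_d=\zeta u_d-\frac12(\zeta^2-1)(a+b)$, and thus

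$$
q_d-u_d=(\zeta-1)\Big(u_d-\frac{\zeta+1}2(a+b)\Big)>0 .
$$

So (W) holds, a contradiction. ∎

**Lemma 3.4.** *If (W) fails, there is a bounded, nonincreasing, right-continuous function $\psi:\mathbb R\to\mathbb R$ such that*

$$
\ell(u,q)-m_0\ge\psi(u)\,(qu-f)\qquad\text{on }\mathcal B. \tag{3.5}
$$

PROOF. Comparing $(u,q)$ with $(u,f/u)$ shows that $\ell-m_0\ge-M|g|$ on $\mathcal B$ for some $M>0$. So the quotient $\varrho=(\ell-m_0)/g$ is at least $-M$ where $g>0$, and at most $M$ where $g<0$. By Lemma 3.3, $\varrho(X_1)\ge\varrho(X_2)$ whenever $u_1\le u_2$ and $g(X_1)>0>g(X_2)$. Define

$$
\psi(t)=\sup\big(\{-M\}\cup\{\varrho(u,q):(u,q)\in\mathcal B,\ g(u,q)<0,\ u>t\}\big).
$$

This function is bounded, nonincreasing and right-continuous. Where $g(u,q)>0$, we have $\psi(u)\le\varrho(u,q)$. Where $g(u,q)<0$, we have $u<f/a$, and continuity of $\varrho$ gives $\psi(u)\ge\varrho(u,q)$. Both cases yield (3.5), which is clear where $g=0$. ∎

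Let $p$ have bounded support, with $q=q_*+p\in\mathcal Q$. By (3.1), the function $e=U(q)-u_*$ and its Laplacian belong to $L^1\cap L^2$. Hence $e\in H^2(\mathbb R^d)$ and $\int\Delta e=0$. Since $\Delta e=qU(q)-f$, identity (2.2) gives

$$
E(p):=\int_{\mathbb R^d}\big(\ell(U(q),q)-m_0\big)=\int_{\mathbb R^d}\Big(\varphi'(q_*)p+\tfrac12p^2+\tfrac12e^2-z_*ep\Big). \tag{3.6}
$$

**Lemma 3.5.** *If (W) fails, then $\langle\ell(U(q),q)\rangle\ge m_0$ for all periodic $q\in\mathcal Q$, and $E(p)\ge0$ for all $p$ as above.*

PROOF. The functions $\psi_n(t)=n\int_t^{t+1/n}\psi$ are Lipschitz and nonincreasing, and they converge boundedly to $\psi$ at every point. For periodic $u=U(q)$,

$$\langle\psi_n(u)\Delta u\rangle=-\langle\psi_n'(u)|\nabla u|^2\rangle\ge0 .$$

Let $n\to\infty$ and use (3.5) with $qu-f=\Delta u$. In the second case, argue in the same way with the test function $\psi_n(u)-\psi_n(u_*)\in H^1(\mathbb R^d)$, using $\int\Delta u=0$. ∎

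**Lemma 3.6 (Coercivity).** *Let Assumption 2.3 hold. Suppose that $a+b\le u_d\le q_d$ fails, or that $|z_*|<1$. Then there is $c_1>0$ such that $E(p)\ge c_1\|p\|^2$ for all $p$ as above.*

PROOF. If $|z_*|<1$, then (3.6) gives the claim with $c_1=\frac12(1-z_*^2)$.

In the other case let $X_*=(u_*,q_*)$ and $X_d=(u_d,q_d)$, and consider

$$\ell_t(X)=\ell(X)-\tfrac t2|X-X_*|^2 .$$

For small $t>0$, Assumption 2.3 shows that $X_*$ still minimizes $\ell_t$ on the arc. Up to an additive constant, $\ell_t$ is $1-t$ times the tracking cost with target $X_*+(X_d-X_*)/(1-t)$. For small $t$ this target violates (W). Lemma 3.5, applied to it, gives $E(p)\ge\frac t2(\|e\|^2+\|p\|^2)$. ∎

## 4. Structure of global solutions

### 4.1. Constant controls

**Theorem 4.1.** *If (W) fails, or if $|z_*|\le1$, then $m=m_0$.*

PROOF. The first case is Lemma 3.5. In the second case take the mean of (2.2) and use $\langle qU(q)-f\rangle=0$. ∎

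The second case is a small-adjoint criterion in the spirit of [1]. The first imposes no restriction on the adjoint state.

**Theorem 4.2.** *Let Assumption 2.3 hold. Suppose that $a+b\le u_d\le q_d$ fails, or that $|z_*|<1$. Then there are $C,\gamma>0$, independent of $\Omega$, such that every global solution satisfies*

$$
|\bar q(x)-q_*|+|\bar u(x)-u_*|+|\bar z(x)-z_*|\le Ce^{-\gamma\operatorname{dist}(x,\partial\Omega)},\qquad x\in\Omega .
$$

PROOF. Extend $\bar q$ by $q_*$ and put $p=\bar q-q_*$. Take the point under consideration as the origin, and let $D=\operatorname{dist}(0,\partial\Omega)$. For $R>0$ set

$$
p_1=p\,1_{B_R},\qquad p_2=p-p_1,\qquad I(R)=E(p)-E(p_1)-E(p_2).
$$

*Step 1: comparison.* Let $R\le D/2$. We compare the integrals defining $j(\bar q)-j(q_*+p_2)$ and $E(p)-E(p_2)$. In $B_{3D/4}$ their integrands differ by at most $Ce^{-\sigma D/4}$, by (3.2). Outside this ball each integrand is bounded by $C\,G*1_{B_{D/2}}$, by (3.1). So the two quantities differ by at most $CD^de^{-\sigma D/4}$.

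Since $j(\bar q)\le j(q_*+p_2)$, Lemma 3.6 yields

$$
c_1\|p\,1_{B_R}\|^2\le E(p_1)\le|I(R)|+CD^de^{-\sigma D/4},\qquad R\le D/2. \tag{4.1}
$$

*Step 2: the interaction term.* Let $e,e_1,e_2$ be the state deviations in (3.6) belonging to $p,p_1,p_2$, and let $h=|p|+G*|p|$. The first two terms of (3.6) cancel in $I(R)$. In $B_R$ the remaining integrand is

$$
\tfrac12(e-e_1)(e+e_1)-z_*(e-e_1)p-\tfrac12e_2^2 .
$$

By (3.1) its modulus is at most $Ch\,(G*|p_2|)$. Outside $B_R$ we similarly get the bound $Ch\,(G*|p_1|)$. Therefore

$$
|I(R)|\le C\iint_{\{R\text{ lies between }|x|\text{ and }|y|\}}h(x)\,G(x-y)\,|p(y)|\,dx\,dy .
$$

Let $0<\nu\le\sigma$ and $w(x)=e^{-\nu|x|/2}$. The integral of $\nu e^{-\nu R}$ between $|x|$ and $|y|$ is

$$
|w(x)^2-w(y)^2|\le\nu|x-y|\,e^{\sigma|x-y|/2}\,w(x)w(y).
$$

Young's convolution inequality now gives

$$
\int_0^\infty\nu e^{-\nu R}|I(R)|\,dR\le C\nu\|wh\|\|wp\|\le C\nu\|wp\|^2, \tag{4.2}
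$$

with $C$ independent of $\nu$.

*Step 3: absorption.* We have $\int_0^\infty\nu e^{-\nu R}\|p1_{B_R}\|^2dR=\|wp\|^2$. Use (4.1) for $R\le D/2$ and $\|p1_{B_R}\|^2\le CR^d$ for $R>D/2$. With (4.2) this gives

$$
c_1\|wp\|^2\le C\nu\|wp\|^2+CD^de^{-\sigma D/4}+C\int_{D/2}^\infty\nu e^{-\nu R}R^d\,dR .
$$

Fixing $\nu$ small, we obtain $\|wp\|\le Ce^{-\nu D/16}$.

*Step 4: pointwise bounds.* We have $(G*|p|)(0)\le\|G/w\|\|wp\|$. The origin was arbitrary, so (3.1) and (3.2) give

$$
(G*|p|)(x)+|\bar u(x)-u_*|\le Ce^{-\nu\operatorname{dist}(x,\partial\Omega)/16},\qquad x\in\Omega.
$$

The function $v=\bar z-z_*$ is uniformly bounded by Lemma 3.1(ii), and it solves

$$-\Delta v+\bar qv=\bar u-u_*-z_*p .$$

Lemma 3.1(i) on $B_{D/2}$ yields $|v(0)|\le Ce^{-\nu D/32}$. The bound for $\bar q$ follows from (2.1) and $q_*=P_{[a,b]}(q_d+u_*z_*)$. ∎

The bulk value also governs the small diffusion limit for variable data.

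**Corollary 4.3.** *Let $f>0$, $u_d$ and $q_d$ be continuous on $\overline\Omega$, and replace $\Delta$ in (P) by $\varepsilon^2\Delta$. As $\varepsilon\to0$, the optimal value tends to*

$$\int_\Omega m\big(f(x),u_d(x),q_d(x)\big)\,dx.$$

*If (W) holds at no point, this is the optimal value of the pointwise problem with $\varepsilon=0$.*

PROOF. The value $m$ is a locally Lipschitz function of the data, since the means in Definition 2.5 are so uniformly in $q$. Rescale by $1/\varepsilon$ and apply Proposition 3.2 to those cubes of a grid of width $\varepsilon R$ that lie in $\Omega$. The integrand is bounded, and the measure of the remaining part of $\Omega$ tends to zero. Let $\varepsilon\to0$ and then $R\to\infty$. The last assertion follows from Theorem 4.1. ∎

### 4.2. Oscillating controls

**Theorem 4.4.** *Suppose that $a<q_*<b$. Then $m<m_0$ if and only if*

$$
q_*+u_*<u_d<q_d . \tag{4.3}
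$$

*If (4.3) fails, $u_d\ne q_d$ and Assumption 2.3 holds, then the estimate of Theorem 4.2 holds.*

PROOF. Since $\varphi'(q_*)=0$, we have $u_d=u_*-z_*q_*$ and $q_d=q_*-z_*u_*$. Hence

$$
q_d-u_d=(q_*-u_*)(1+z_*). \tag{4.4}
$$

The first inequality in (4.3) is equivalent to $z_*<-1$.

Suppose that (4.3) holds. Then $u_*>q_*$ by (4.4). For small $t>0$ put

$$p=t\cos\big(\sqrt{u_*-q_*}\;x_1\big),\qquad q=q_*+p\in\mathcal Q,\qquad e=U(q)-u_* .$$

Then $(-\Delta+q)(e+p)=p^2$, so $|e+p|\le t^2/a$. The mean of (2.2) gives

$$
\langle\ell(U(q),q)\rangle-m_0=\tfrac12(1+z_*)t^2+O(t^3)<0 .
$$

Now suppose that (4.3) fails. Then $u_d\ge q_d$ or $z_*\ge-1$. If $z_*\ge1$, then $q_d<q_*<a+b$. Thus Theorem 4.1 applies in every case.

If in addition $u_d\neq q_d$, then (4.4) excludes $z_*=-1$. So $u_d>q_d$, or $|z_*|<1$, or $q_d<a+b$, and Theorem 4.2 applies. ∎

**Corollary 4.5 (Sharp threshold).** *Fix $a$, $b$ and $q_d$. Then $m=m_0$ for all $f>0$ and all $u_d$ if and only if $q_d\le a+b$. More precisely, let $q_d>a+b$ and*

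$$a(q_d-a)<f<b(q_d-b).$$

*Then $m<m_0$ whenever $\delta=q_d-u_d>0$ is sufficiently small.*

PROOF. If $q_d\le a+b$, then (W) fails and Theorem 4.1 applies.

If $q_d>a+b$, the interval for $f$ has length $(b-a)(q_d-a-b)>0$. For $f$ in this interval, the roots of $q^2-q_dq+f$ satisfy $a<q_-<b<q_+$. By (2.3),

$$
\varphi(q)=\tfrac12(f/q+q-q_d)^2+\delta f/q+\tfrac12u_d^2-f .
$$

Hence $q_*\to q_-$ and $u_*\to f/q_-=q_+$ as $\delta\to0$. For small $\delta>0$ we thus have $a<q_*<b$ and $u_*>q_*$. Then (4.4) gives $z_*<-1$, so (4.3) holds. ∎

A gap between $m$ and $m_0$ forces oscillations throughout the domain.

**Proposition 4.6.** *If $m<m_0$, there are $R_0,c_2>0$, independent of $\Omega$, with the following property. For every global solution and every cube $K\subset\Omega$ of side $R\ge R_0$,*

$$
\min_{t\in\mathbb R}\frac1{|K|}\int_K|\bar q-t|\,dx\ge c_2 .
$$

PROOF. It suffices to consider $t\in[a,b]$. The function $v=\bar u-f/t$ solves $-\Delta v+\bar qv=(t-\bar q)f/t$. Lemma 3.1(i) gives $\int_K|v|\le C\int_K|\bar q-t|+CR^{d-1}$. By Proposition 3.2,

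$$
m_0\le\varphi(t)\le m+\frac C{|K|}\int_K|\bar q-t|\,dx+\frac CR .
$$

The claim follows for large $R$. ∎

### 4.3. Stripes

We now fix $a$, $b$, $q_d$ and study small $\delta=q_d-u_d>0$. The square in (2.3) vanishes if and only if $U(q)=q_d-q$, that is,

$$
\Delta q=q^2-q_dq+f\quad\text{in }\mathbb R^d. \tag{4.5}
$$

Let $\mathcal M(f)$ be the set of solutions of (4.5) in $\mathcal Q$. By elliptic regularity they are real analytic, and their derivatives of each order are uniformly bounded. For $\delta=0$, every periodic element of $\mathcal M(f)$ attains $m$. For general $\delta$, a periodic element with mean $\kappa$ gives

$$
m\le\tfrac12u_d^2-f+\delta(q_d-\kappa). \tag{4.6}
$$

Thus $\delta>0$ favors solutions of (4.5) with a large mean. To make this precise we average over translations, a device used for example in [20].

**Lemma 4.7.** *Let $f_n\to f>0$ and $0<\delta_n\to0$. Suppose that (4.6) holds for these data with numbers $\kappa_n\to\kappa$. Let $\bar q_n$ be global solutions on sets $\Omega_n$. Let $K_n\subset\Omega_n$ be closed cubes of side $R_n$, with $\operatorname{dist}(K_n,\partial\Omega_n)\ge1$ and $\delta_nR_n\to\infty$.*

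*Let $q_n\in\mathcal Q$ be the composition of $\bar q_n$ with the projection onto $K_n$, and let $\mu_n$ be the distribution of $q_n(x+\cdot)$ for $x$ uniformly distributed in $K_n$. Then a subsequence of $\mu_n$ converges weakly, for the topology of locally uniform convergence, to a translation invariant probability measure $\mu$ with*

$$
\mu(\mathcal M(f))=1,\qquad\int q(0)\,d\mu(q)\ge\kappa .
$$

PROOF. By (2.1) and interior gradient estimates, the $q_n$ are uniformly Lipschitz. So all $\mu_n$ are supported in one compact metrizable set, and a subsequence converges. The limit is translation invariant because $R_n\to\infty$.

Let $u_n$ be the state of $q_n$ on $\mathbb R^d$ with source $f_n$. The integral of $q_nu_n-f_n=\Delta u_n$ over $K_n$ is $O(R_n^{d-1})$. Hence (2.3), (3.2), (3.3) and (4.6) give

$$
\frac1{|K_n|}\int_{K_n}\Big(\tfrac12(u_n+q_n-q_d)^2+\delta_nu_n\Big)\le\delta_n(q_d-\kappa_n)+\frac C{R_n}.
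$$

Both terms on the left are nonnegative. So the average of the square tends to zero, and the upper limit of the averages of $u_n$ is at most $q_d-\kappa$.

Let $U$ refer to the limit source $f$. Then $u_n=(f_n/f)U(q_n)$, and $q\mapsto U(q)(0)$ is continuous by (3.1). Therefore

$$
\int\big(U(q)(0)+q(0)-q_d\big)^2d\mu=0,\qquad\int U(q)(0)\,d\mu\le q_d-\kappa .
$$

By invariance and continuity, $U(q)+q=q_d$ holds everywhere for $\mu$-almost every $q$. Both assertions follow. ∎

Suppose now that $q_d>\frac23(a+2b)$, and define

$$
c=\tfrac32q_d-a-b>b,\qquad f_0=\tfrac13(ab+bc+ca),\qquad W(q)=\tfrac13(q-a)(b-q)(c-q).
$$

For $f=f_0$, equation (4.5) reads $\Delta q=W'(q)$. It has the periodic one-dimensional solution

$$
\Phi(t)=a+(b-a)\operatorname{sn}^2\Big(\sqrt{\tfrac{c-a}6}\;t,\ k\Big),\qquad k^2=\frac{b-a}{c-a},
$$

where $\operatorname{sn}$ is the Jacobi elliptic function. This solution oscillates between $a$ and $b$ and satisfies $(\Phi')^2=2W(\Phi)$. Its mean $\kappa_0$ is determined by

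$$\int_a^b(\kappa_0-s)\,W(s)^{-1/2}\,ds=0.$$

**Lemma 4.8.** *There is $\chi\in C^\infty([a,b])$ such that $2W\chi'+W'\chi=\kappa_0-q$ and $\chi'>0$ on $[a,b]$.*

We prove this in the Appendix.

**Theorem 4.9.** *Let $q_d>\frac23(a+2b)$. For every $\eta>0$ there is $\delta_0>0$ with the following property. Suppose that*

$$|f-f_0|<\delta_0,\qquad 0<\delta=q_d-u_d<\delta_0 .$$

*Let $\bar q$ be a global solution, and let $K\subset\Omega$ be a cube of side at least $1/(\delta_0\delta)$. Then for all $x\in K$ outside a set of measure at most $\eta|K|$, there are a unit vector $\xi$ and $t\in\mathbb R$ such that*

$$
x+y\in K\quad\text{and}\quad|\bar q(x+y)-\Phi(\xi\cdot y+t)|<\eta\qquad\text{for all }|y|\le1/\eta .
$$

PROOF. Suppose that the assertion fails for some $\eta$ and for $\delta_0=1/n$, $n\in\mathbb N$. This gives data $f_n\to f_0$, $\delta_n\to0$ and cubes with $\delta_nR_n\to\infty$. Boundary layers of fixed width occupy a vanishing fraction of these cubes. We may therefore shrink the cubes so that they have distance at least one from $\partial\Omega_n$.

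*Step 1: competitors.* The turning points $a$ and $b$ of $\Phi$ are simple zeros of $W$. Hence, for $(f,a')$ near $(f_0,a)$, the solution of

$$q''=q^2-q_dq+f,\qquad q(0)=a',\qquad q'(0)=0$$

is periodic, and its maximum and mean depend continuously on $(f,a')$. For $f=f_0$ and $a'>a$, its range lies in $(a,b)$.

Letting $a'$ decrease to $a$ slowly enough, we obtain periodic elements of $\mathcal M(f_n)$, for large $n$, with means $\kappa_n\to\kappa_0$. Lemma 4.7 then provides a measure $\mu$ on $\mathcal M(f_0)$ with $\int q(0)\,d\mu\ge\kappa_0$.

*Step 2: the gradient bound.* Modica's theorem [15] states that a bounded $C^3$ solution of $\Delta v=F'(v)$ in $\mathbb R^d$, with $0\le F\in C^2(\mathbb R)$, satisfies $|\nabla v|^2\le2F(v)$. For $\varepsilon>0$, the restriction of $W+\varepsilon$ to $[a,b]$ has a smooth nonnegative extension to $\mathbb R$. Letting $\varepsilon\to0$, we get

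$$|\nabla q|^2\le2W(q)\qquad\text{for all }q\in\mathcal M(f_0).$$

By Lemma 4.8, these functions also satisfy

$$
\kappa_0-q=\chi'(q)\big(2W(q)-|\nabla q|^2\big)+\operatorname{div}\big(\chi(q)\nabla q\big).
$$

Evaluate this at the origin and integrate with respect to $\mu$. The divergence term has integral zero: by invariance it may be averaged over arbitrarily large cubes, and the vector field is bounded. The left-hand side has nonpositive integral. Since $\chi'>0$, invariance and continuity show that $|\nabla q|^2=2W(q)$ everywhere, for $\mu$-almost every $q$.

*Step 3: the case of equality.* We argue as in [7]. Such a $q$ is not identically $a$ or $b$, because $W'(a)$ and $W'(b)$ are nonzero. So there is a ball on which $a<q<b$. On this ball set

$$T=\int_a^q(2W(s))^{-1/2}ds,\qquad\text{so that } q=\Phi(T).$$

Then $|\nabla T|=1$ and $\Delta T=0$. Consequently $|D^2T|^2=\frac12\Delta|\nabla T|^2=0$, and $T$ is affine. By analyticity, $q(y)=\Phi(\xi\cdot y+t)$ on $\mathbb R^d$.

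Thus $\mu$ is concentrated on these planar waves. The functions whose uniform distance on $\overline B_{1/\eta}$ from some such wave is less than $\eta$ form an open set of $\mu$-measure one. Its $\mu_n$-measure tends to one along the subsequence, a contradiction. ∎

Some restriction on $f$ is needed for stripes to be optimal.

**Proposition 4.10.** *Let $q_d>a+b$, and let $f>a(q_d-a)$ be sufficiently close to $a(q_d-a)$. Then $m^{(2)}<m^{(1)}<m_0$ for all sufficiently small $\delta>0$.*

The proof uses a hexagonal competitor and is given in the Appendix.

**Remark 4.11.** Two questions are not settled here. We have no exact criterion for $m=m_0$ when (W) holds, $q_*\in\{a,b\}$ and $|z_*|>1$. We also do not determine the optimal pattern outside the regime of Theorem 4.9. In particular, we do not claim that hexagons are optimal.

## 5. Examples

In all examples we take $a=1$ and $b=2$, the bounds used in [12, Example 6.1]. The threshold of Corollary 4.5 is then $q_d=3$.

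**Example 5.1.** Let $q_d=0$. By Remark 2.4, Theorem 4.2 applies for every constant $f>0$, every constant $u_d$ and, after scaling, every $\alpha>0$. With diffusion $\varepsilon^2$ on a fixed domain, every global solution satisfies

$$|\bar q(x)-q_*|\le Ce^{-\gamma\operatorname{dist}(x,\partial\Omega)/\varepsilon}.$$

Outside a boundary layer, a single constant therefore approximates the optimal control.

**Example 5.2.** Let $\alpha=1$, $f=9$, $u_d=8$ and $q_d=19/2$. With $s=6/q\in[3,6]$, one computes

$$
\varphi(q)-\varphi(\tfrac32)=\tfrac12\big(q-\tfrac32\big)^2\big(s^2-\tfrac83s+1\big)\ge\big(q-\tfrac32\big)^2 .
$$

So $q_*=3/2$ is unique, nondegenerate and strictly between the bounds, and $u_*=6$. Nevertheless (4.3) holds, since $15/2<8<19/2$.

With diffusion $\varepsilon^2$, Proposition 4.6 shows that cellwise constant controls on cubic cells of side at least $R_0\varepsilon$ have mean error at least $c_2$ on every cell. Here the control mesh has to resolve the scale $\varepsilon$ in the whole domain, although all data are constant.

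**Example 5.3.** Let $\alpha=1$ and $q_d=4$. Then $c=3$ and $f_0=11/3$. For $f$ near $11/3$ and $u_d$ slightly below $4$, Theorem 4.9 applies with the profile $\Phi(t)=1+\operatorname{sn}^2(t/\sqrt3,\,1/\sqrt2)$.

## 6. Appendix

PROOF OF LEMMA 4.8. The function

$$
\chi(q)=\frac1{2\sqrt{W(q)}}\int_a^q\frac{\kappa_0-s}{\sqrt{W(s)}}\,ds
$$

solves the equation in $(a,b)$. The substitution $s=a+t^2(q-a)$ shows that it is smooth up to $a$. Since the integral over $(a,b)$ vanishes, the same argument applies at $b$.

The integral first increases and then decreases to zero, so $\chi>0$ in $(a,b)$. At the endpoints $\chi=(\kappa_0-q)/W'$, which is positive as well.

Put $Lh=2Wh''+5W'h'+4W''h$. Since $W'''=2$, every smooth function $v$ satisfies

$$
(2Wv'+W'v)''=L(v')+2v .
$$

In particular $L(\chi')=-2\chi<0$. Next take $v=1/(c-q)$, and write $\pi(q)=(q-a)(b-q)$. Then

$$
2Wv'+W'v=\frac13\Big(\frac{\pi(q)}{c-q}+\pi'(q)\Big).
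$$

The right-hand side is an affine function plus $\pi(c)/(3(c-q))$, and $\pi(c)<0$. Hence $L(v')<0$ on $[a,b]$, while $v'>0$.

Suppose that $\lambda=\min_{[a,b]}\chi'/v'\le0$. Then $h=\chi'-\lambda v'$ is nonnegative, has a zero, and satisfies $Lh<0$ on $[a,b]$. At an interior zero we have $h'=0$ and $h''\ge0$. At a zero at an endpoint we have $W=0$ and $W'h'\ge0$. In both cases $Lh\ge0$ at that point, a contradiction. Thus $\chi'>0$. ∎

PROOF OF PROPOSITION 4.10. The inequality $m^{(1)}<m_0$ is Corollary 4.5 for $d=1$. With the roots $q_\pm$ from its proof, put $\lambda=q_+-q_-$. The substitution $q(x)=q_-+\lambda v(\sqrt\lambda\,x)$ turns (4.5) and the bounds into

$$
\Delta v+v=v^2,\qquad-\varepsilon\le v\le\beta, \tag{6.1}
$$

where $\varepsilon=(q_--a)/\lambda$ and $\beta=(b-q_-)/\lambda$. As $f$ decreases to $a(q_d-a)$,

$$\varepsilon\to0,\qquad\beta\to\frac{b-a}{q_d-2a}\in(0,1).$$

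Periodic solutions of (6.1) satisfy $\langle v\rangle=\langle v^2\rangle$.

*One dimension.* The energy $\frac12(v')^2+\frac12v^2-\frac13v^3$ is constant. For small $\varepsilon$ it is less than $\frac16$, since otherwise $|v'|$ would be bounded away from zero. So a solution of (6.1) is zero, or it is periodic with minimum $-t$, where $0<t\le\varepsilon$. As $t\to0$, a translate of $v/t$ converges to $-\cos$, and the period tends to $2\pi$. Hence every one-dimensional solution satisfies

$$\langle v\rangle\le\big(\tfrac12+o(1)\big)\varepsilon^2 .$$

*Two dimensions.* Let $k_1,k_2,k_3$ be unit vectors with sum zero, and let $H(x)=\sum_i\cos(k_i\cdot x)$. Then $\langle H^2\rangle=\frac32$. Also $H\ge-\frac32$, because $3+2H=|1+e^{ik_1\cdot x}+e^{-ik_2\cdot x}|^2$.

Consider $\mathcal F(\tau,v)=\tau\Delta v+v-v^2$ as a map from $\mathbb R\times C^{2,1/2}$ to $C^{0,1/2}$. We restrict it to functions that have the periods of $H$ and are invariant under rotation by $\pi/3$. The map is smooth and $\mathcal F(\tau,0)=0$. The kernel of $\mathcal F_v(1,0)$ is spanned by $H$. Its range has codimension one and does not contain $\mathcal F_{\tau v}(1,0)H=-H$.

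Under these conditions the Crandall–Rabinowitz theorem [9] gives zeros of $\mathcal F$ of the form $(1+o(1),\,tH+o(t))$ as $t\to0$. After a dilation they solve $\Delta v+v=v^2$. For $t=\frac35\varepsilon$ and small $\varepsilon$, the bounds in (6.1) hold, and

$$\langle v\rangle=\big(\tfrac{27}{50}+o(1)\big)\varepsilon^2 .$$

*Conclusion.* Fix $f$ with $\varepsilon$ small. For $d=2$, the set $\mathcal M(f)$ then contains a periodic function whose mean $\kappa_2$ exceeds the supremum $\kappa_1$ of the means of its one-dimensional elements.

Suppose that $m^{(1)}=m^{(2)}$ along a sequence $0<\delta_n\to0$. Then $m^{(1)}$ satisfies (4.6) with $\kappa=\kappa_2$. Apply Lemma 4.7 with $d=1$ to global solutions on sufficiently long intervals. By invariance of the resulting measure,

$$
\kappa_2\le\int q(0)\,d\mu=\int\langle q\rangle\,d\mu\le\kappa_1 ,
$$

a contradiction. ∎
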